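# Multi-Model Dynamic Federated Learning without Drift Forecasts: Minimax Limits, Scheduling, and the Cost of Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several federated models share an edge network and their data drift, the server must decide how much computation and communication each model receives. The existing solution needs the drift of every device–task pair in advance. We determine what this knowledge is worth, for smooth non-convex losses, arbitrarily heterogeneous data, and any convex set of resource constraints. Under a regularity condition on the amount of drift, we first show that the minimax tracking error equals the value of an explicit convex program, up to universal constants. We then develop `BLIND-FL`, a randomized scheduler that is told nothing about the drift. For the $\ell_q$ norm of the $J$ task errors, it comes within a factor $O(\min\{q,\log J\})$ of the best informed algorithm, and we prove that this factor cannot be improved. A drift forecast is therefore worth a constant factor for the weighted sum of errors, and $\Theta(\log J)$ for the worst task. Deterministic schedulers can lose a factor $\Omega(J)$ even for the sum. For the sum, a constant factor also holds against a scheduler that knows how the drift varies over time and re-plans accordingly.

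## I. Introduction

In federated learning (FL), devices train a model together without pooling their data [2]. A deployed network often maintains several models, each of which degrades as its data change. Chang, Hosseinalipour, Chiang and Brinton [1] formulated this setting as dynamic multi-model asynchronous FL (`DMA-FL`). They bound each task's error in terms of the schedule and the concept drift, and then optimize the bound over schedules and resources.

### A. Multi-Model FL and Practical Considerations

Their formulation raises three questions.

*1) Competing tasks:* Minimizing an upper bound need not minimize the error. What is the best performance that any training method and schedule can obtain from a given network?

*2) Unknown drift:* The program in [1] takes future drift as an input. In practice, drift is seen only through gradients, and those cost the resources being allocated. A task that receives little attention is slow to reveal that it needs more. How much is lost without a forecast?

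*3) Fairness:* An operator may care about the worst task rather than a weighted sum [5]. Does this change the answer?

## II. Related Work

**Multi-Model FL:** Bhuyan et al. [3] analyze random and round-robin assignment of devices to models. Askin et al. [4] give an asynchronous method that reallocates devices using estimated heterogeneity. They also observe that [1] needs information that may be hard to obtain. Siew et al. [5] study fairness across tasks, and [6] optimizes client sampling. These works assume static data.

**Asynchronous FL:** The aggregation rule of [1] comes from [7]. Tyurin and Richtárik [8] find the optimal time complexity for one static task on devices with given speeds. Our single-task expression (3) has the form of their heterogeneous-data rate. Like them, we give different devices separate blocks of variables in the lower bound. Our erasure oracle follows [9].

**Online/Dynamic FL:** Variation budgets, and lower bounds that redraw a sign in each period, come from [10]. Adaptation to unknown drift for a single problem is studied in [11], [12], and adaptation over intervals in [20]. Dorn et al. [13] choose client-specific data windows for one convex task. Begunov et al. [14] allocate work when processing times drift. None of these divides resources among several drifting learning problems.

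**Online Resource Allocation:** Our potential function builds on greedy $\ell_p$ load balancing [15], and our elimination adversary is in the spirit of [16]. Norms of accumulated costs are also studied in [17]. In our problem the demands are hidden and their measurements are noisy. Each measurement also arrives after a delay that depends on the allocation. We borrow the use of accumulated squared gradients from [18], and interleaving under delay from [19].

### A. Outline and Summary of Contributions

- We characterize the minimax error of multi-model dynamic FL by a convex program (Theorem 1).
- We give a scheduler that needs no drift information and is $O(\min\{q,\log J\})$-competitive on every network (Theorem 2).
- We prove a matching lower bound, and show that randomization is necessary (Theorem 3).
- For the weighted sum, we compete with every time-varying plan at once (Theorem 4).

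To our knowledge, these are the first optimality guarantees for allocating resources among drifting federated tasks. Throughout, $c,C>0$ denote universal constants.

## III. System Model

### A. Setup and Overview

There are $J$ tasks. The data of task $j$ are held by a nonempty finite set $\mathcal I_j$ of devices. At time $t\in[0,T]$, its global loss is

$$F_j(\mathbf w,t)=\sum_{i\in\mathcal I_j}F_{i,j}(\mathbf w,t),$$

with the averaging weights absorbed into the local losses. The dimension is arbitrary. The server holds a model $\mathbf w_j(t)$, whose tracking error is

$$\mathsf{Err}_j=\frac1T\,\mathsf E\int_0^T\|\nabla F_j(\mathbf w_j(t),t)\|^2\,dt. \tag{1}$$

This is a wall-clock version of the criterion in [1]. We minimize $\|\mathsf{Err}\|_q$ for a given $q\in[1,\infty]$. Task weights $\gamma_j>0$ are included by rescaling $F_j$ by $\sqrt{\gamma_j}$.

### B. Computation and Communication Modeling

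Each pair $(i,j)$ with $i\in\mathcal I_j$ has a link rate $r_{i,j}(t)$ and a compute rate $n_{i,j}(t)$. The vector $\mathbf x(t)$ of all rates must lie in a set $\mathcal X$ of nonnegative vectors. We assume that $\mathcal X$ is compact and convex and contains a strictly positive vector. Let $\bar r=\max_{\mathbf x\in\mathcal X}\|\mathbf x\|_\infty$.

For example, CPU, airtime and energy limits of the kind used in [1] give

$$\sum_jc_{i,j}n_{i,j}\le f_i^{\max},\qquad \sum_j\tau_{i,j}r_{i,j}\le1,\qquad \sum_j\big[\xi_i(c_{i,j}n_{i,j})^3+p_i\tau_{i,j}r_{i,j}\big]\le \frac{E_i}{T}.$$

Here $c_{i,j}$ is cycles per sample, $\tau_{i,j}$ is airtime per model, $\xi_i$ is chip capacitance, and $p_i$ is transmit power.

A pair runs at most one operation of each of the following kinds at a time.

1. A *call* names a point $\mathbf w$ and a past or present time stamp $t'$. It returns a fresh unbiased estimate of $\nabla F_{i,j}(\mathbf w,t')$ with variance at most $\sigma_{i,j}^2$.
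2. A *transfer* is a download or an upload. Its content is fixed when it begins.

An operation finishes when the integral of its rate since its start reaches one. It may be cancelled, in which case it yields nothing. Scheduling commands are free.

The server chooses rates, transfer times and models from the uploads it has received, possibly at random. Each pair chooses its calls and upload contents from its own answers and the server's messages. Our lower bounds hold even if uploads have unlimited size and every pair sees all of the server's information for free. They therefore cover local SGD, staleness weighting, and any order of uploads.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Global Losses).** For every $t$, the function $F_j(\cdot,t)$ is nonnegative and $\beta_j$-smooth, with $\|\nabla F_j\|^2\le V_j$.

Local losses are differentiable in $\mathbf w$ and measurable in $t$. They need not resemble one another. All algorithms know $\beta_j,V_j,\sigma_{i,j},\mathcal X$ and $T$.

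**Definition 1 (Drift Budget).** The drift of task $j$ over a closed interval $\mathcal W$ is

$$D_j(\mathcal W)=\sup_{t_0<\dots<t_m\in\mathcal W}\ \sum_{k=1}^m\sup_{\mathbf w}\big[F_j(\mathbf w,t_k)-F_j(\mathbf w,t_{k-1})\big]_+ .$$

The class $\mathcal F(\mathbf a)$ consists of the instances that satisfy Assumption 1 and

$$\beta_j\big(F_j(\mathbf 0,0)+D_j([0,T])\big)\le a_j\quad\text{for all }j. \tag{2}$$

As in [1], only increases of the loss count as drift.

**Definition 2 (Allocation Program).** Let

$$\rho_j(\mathbf x)=\min_{i\in\mathcal I_j}\min\{r_{i,j},n_{i,j}\},\qquad s_j(\mathbf x)=\sum_{i\in\mathcal I_j}\frac{\sigma_{i,j}^2}{n_{i,j}},$$

and define

$$\psi_j(a,\mathbf x)=\frac{a}{T\rho_j(\mathbf x)}+\sqrt{\frac{a\,s_j(\mathbf x)}{T}},\qquad \Psi_q(\mathbf a)=\min_{\mathbf x\in\mathcal X}\big\|(\psi_j(a_j,\mathbf x))_j\big\|_q. \tag{3}$$

We set $\psi_j=\infty$ when $\rho_j=0$, so minimizers are strictly positive. The reciprocal of a coordinate is log-convex. Sums, maxima, products and positive powers preserve log-convexity. Hence $\psi_j(a,\cdot)$ is log-convex, and (3) is a convex program.

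**Definition 3 (Regular Budget).** Let $\Lambda=\log_2\big(8J(1+T\bar r)\big)$. The vector $\mathbf a$ is *regular* if $a_j\ge\Lambda V_j$ for all $j$, and some minimizer of (3) has $\psi_j\le V_j$ for all $j$.

The first condition sets a logarithmic floor on the budgets. The second says that no task's optimized bound is worse than the trivial bound $V_j$.

### B. Model Performance Characterization

**Theorem 1 (Minimax Error).** For every $q\in[1,\infty]$ and every regular $\mathbf a$,

$$c\,\Psi_q(\mathbf a)\le\inf_{\text{algorithms}}\ \sup_{\mathcal F(\mathbf a)}\|\mathsf{Err}\|_q\le C\,\Psi_q(\mathbf a).$$

Moreover, fix any $\Delta_{i,j}\ge0$ with $\beta_jT\sum_i\Delta_{i,j}=a_j$. The lower bound holds even if the algorithm knows that each $F_{i,j}(\mathbf w,\cdot)$ is $\Delta_{i,j}$-Lipschitz.

*Proof.* See Appendices A and B.

**Interpretation of Results:**

- The first term of $\psi_j$ is the cost of infrequent updates, and the second is the cost of gradient noise.
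- Only a task's total drift matters. Drift at one device can force all its static peers to keep computing and uploading. This differs from the convex model of [13], where static clients contribute only a transient.
- Allocation can matter greatly. Take one noiseless device with $\sum_jn_j\le1$ and fast links. Then $\Psi_1=(\sum_j\sqrt{a_j})^2/T$. Equal shares give $J\sum_ja_j/T$, which can be nearly $J$ times larger.

## V. Optimization Methodology

### A. Solution Design

Set $p=\min\{q,1+\ln J\}$. For each task, `BLIND-FL` keeps a budget estimate $A_j$, an accumulated charge $P_j$, and a time allowance $b_j$. It uses the allocation

$$\mathbf x\in\arg\min_{\mathcal X}\sum_jH_j,\qquad H_j(\mathbf x)=\psi_j(A_j,\mathbf x)\big(P_j+\psi_j(A_j,\mathbf x)\big)^{p-1}. \tag{4}$$

This is again a convex program. For $q=1$, it is (3) with $\mathbf A$ in place of $\mathbf a$.

Task $j$ has its own clock, which runs at speed $1/\pi_j$, where

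$$\pi_j=15\,T\,\psi_j(A_j,\mathbf x)/A_j. \tag{5}$$

Its round $k$ is the interval $\mathcal T_k$ during which this clock lies in $[k,k+1)$. The speed can change in the middle of a round.

**Algorithm 1: `BLIND-FL`**

1. *Initialize.* For each task, set $A_j=V_j$, $P_j=0$, $b_j=1/\bar r$ and $\mathbf w_0=\mathbf w_1=\mathbf 0$. Solve (4) and run step 5.
2. *Serve.* During round $k$ of task $j$, the server holds $\mathbf w_k$. When the round ends, it draws a time stamp $t_k$ uniformly from $\mathcal T_k$.
3. *Measure.* Divide round $k+1$ into thirds of clock time. In the first, every device in $\mathcal I_j$ downloads $(\mathbf w_k,t_k)$. In the second, device $i$ completes as many calls at $(\mathbf w_k,t_k)$ as it can, say $B_i$. In the third, it uploads their mean.
4. *Settle.* At the end of round $k+1$, sum the means and project onto the ball of radius $\sqrt{V_j}$ to obtain $\mathbf g_k$. Set
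$$v_k=\sum_i\frac{\sigma_{i,j}^2}{B_i},\qquad z_k=\min\big\{V_j,\max\{\|\mathbf g_k\|^2,v_k\}\big\},$$
$$\mathbf w_{k+2}=\mathbf w_k-\frac{\mathbf g_k}{2\beta_j},\qquad b_j\leftarrow2^{-z_k/V_j}\,b_j .$$
Then run step 5.
5. *Raise.* While some task $j$ has $b_j<\min\{\pi_j,T\}$, update in order
$$P_j\leftarrow P_j+\frac{V_j}{A_j}\psi_j(A_j,\mathbf x),\qquad A_j\leftarrow A_j+V_j,\qquad b_j\leftarrow2b_j,$$
and recompute (4) and (5).

Ties and simultaneous events are resolved in a fixed order. A device needs data only from the current and previous rounds.

The allowance handles delayed feedback. A task is charged as soon as it is slowed down, before the server learns what error the slowdown caused. If the gradients turn out to be small, the task keeps most of its allowance and can be slowed again at little further charge.

### B. The Value of a Drift Forecast

We now state the main result.

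**Theorem 2 (Scheduling without Forecasts).** For every $\mathbf a$ with $a_j\ge\Lambda V_j$ and every instance in $\mathcal F(\mathbf a)$, `BLIND-FL` satisfies

$$\|\mathsf{Err}\|_q\le C\min\{q,1+\ln J\}\,\Psi_q(\mathbf a).$$

This also holds if the losses react to past allocations, operation times and server models, provided that (2) holds on every sample path.

*Proof.* See Appendix A.

The last sentence covers the separate idle and active drifts of [1].

**Theorem 3 (Optimality).**

(a) For every $J$ and $q$, there are a network and a horizon with the following property. For every algorithm, some regular $\mathbf a$ and some instance in $\mathcal F(\mathbf a)$ give

$$\|\mathsf{Err}\|_q\ge c\min\{q,1+\ln J\}\,\Psi_q(\mathbf a).$$

(b) For deterministic algorithms and $q=1$, the same holds with the factor $J/32$, on a network with one noiseless device.

*Proof.* See Appendix C.

By Theorem 1, an algorithm that is told $\mathbf a$ achieves $\Theta(\Psi_q(\mathbf a))$. The worst-case cost of not being told is therefore $\Theta(\min\{q,1+\ln J\})$.

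### C. Competing with Time-Varying Plans

A detailed forecast also says when each task will drift, so that resources can be moved in advance. For the weighted sum, this too is worth only a constant. Define

$$\mathcal C(\mathbf a,\tau)=\min_{\mathbf x\in\mathcal X}\sum_j\Big[\frac{a_j}{\rho_j(\mathbf x)}+\sqrt{a_j\tau s_j(\mathbf x)}\Big],\qquad \Omega(\tau)=\mathcal C(\Lambda\mathbf V,\tau). \tag{6}$$

Thus $\mathcal C(\mathbf a,T)=T\Psi_1(\mathbf a)$.

*Restarted* `BLIND-FL` performs a sequence of runs, beginning at level $h=0$. A run at level $h$ is a fresh copy of Algorithm 1 with $q=1$ and horizon $\tau=2^h/\bar r$. It is aborted as soon as a raise makes $\mathcal C(\mathbf A,\tau)>200\,\Omega(\tau)$. The level decreases by one after an aborted run and increases by one after a completed run.

**Theorem 4 (Time-Varying Drift).** Let $T\bar r\ge1$. Take any partition of $[0,T]$ into intervals $\mathcal W_l$, and any budgets $a_j^l\ge\Lambda^2V_j$. Consider instances, fixed in advance, that satisfy Assumption 1 and

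$$\beta_jF_j(\mathbf 0,t)\le V_j,\qquad \beta_jD_j(\mathcal W_l)\le a_j^l\qquad\text{for all }j,t,l.$$

Put $\Psi'=T^{-1}\sum_l\mathcal C(\mathbf a^l,|\mathcal W_l|)$.

(a) Restarted `BLIND-FL`, which knows neither the partition nor the budgets, has $\sum_j\mathsf{Err}_j\le C\Psi'$.

(b) Suppose each $\mathcal C(\mathbf a^l,|\mathcal W_l|)$ has a minimizer whose $j$-th summand is at most $|\mathcal W_l|V_j/|\mathcal I_j|$ for all $j$. Then every algorithm has $\sum_j\mathsf{Err}_j\ge c\Psi'$ on some such instance. This holds even if it knows the partition and a prescribed drift rate for each pair in each interval, as in Theorem 1.

*Proof.* See Appendix D.

### D. Nuances and Limitations

- `BLIND-FL` is asynchronous across tasks, but each round of a task uses all of its devices. Within our class, choosing the upload order therefore improves the minimax error by at most a constant.
- The assumptions of [1] also include smooth local losses and bounded dissimilarity. These extra conditions do not affect our upper bounds. If each $F_{i,j}$ must be $\beta_j/|\mathcal I_j|$-smooth, the lower bound of Theorem 1 loses at most a factor $\max_j|\mathcal I_j|$. We do not claim optimality for nearly homogeneous data.
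- The lower bound of Theorem 1 uses only the time average of $\mathbf x(t)$. It also applies to algorithms that spend a total energy budget unevenly. Theorems 3(a) and 4(b) use the constraint $\mathbf x(t)\in\mathcal X$ at each time.
- The set $\mathcal X$ is fixed, and devices can divide their processors among tasks. Our constants are large, and we report no experiments.

## VI. Conclusion

We determined, up to constants, how well a shared network can track several drifting models. We also found the cost of doing so without a forecast: a constant for the weighted sum and $\Theta(\log J)$ for the worst task. Time-varying channels, devices that cannot divide their processors, and sharp rates under bounded dissimilarity remain to be treated.

## References

[1] Z.-L. Chang, S. Hosseinalipour, M. Chiang, and C. G. Brinton, "Asynchronous multi-model dynamic federated learning over wireless networks: Theory, modeling, and optimization," arXiv:2305.13503.

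[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] N. Bhuyan, S. Moharir, and G. Joshi, "Multi-model federated learning with provable guarantees," arXiv:2207.04330.

[4] B. Askin, P. Sharma, C. Joe-Wong, and G. Joshi, "FedAST: Federated asynchronous simultaneous training," *UAI*, 2024.

[5] M. Siew et al., "Fair concurrent training of multiple models in federated learning," arXiv:2404.13841.

[6] H. Zhang et al., "Towards optimal heterogeneous client sampling in multi-model federated learning," arXiv:2504.05138.

[7] C. Xie, O. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[9] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

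[10] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[11] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[12] B. Ganguly and V. Aggarwal, "Online federated learning via non-stationary detection and adaptation amidst concept drift," *IEEE/ACM Trans. Netw.*, 2024.

[13] Y. Dorn et al., "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543.

[14] G. Begunov, I. Latypov, Y. Dorn, and A. Tyurin, "Improved analysis of adaptive task allocation and non-stationary processing times," arXiv:2610.18265.

[15] B. Awerbuch et al., "Load balancing in the $L_p$ norm," *FOCS*, 1995.

[16] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[17] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour, "Online learning for global cost functions," *COLT*, 2009.

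[18] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *JMLR*, 2011.

[19] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[20] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

## Appendix A: Proof of Theorem 2 and the Upper Bound in Theorem 1

Until Lemma 4, we fix a task and drop its index. By (5),

$$\pi\ge\frac{15}{\rho}\ge\frac{15}{\bar r},\qquad \frac{s}{\pi^2}\le\frac{A}{225\,T}. \tag{7}$$

Each third of a round therefore has room for at least five operations of each kind. So the algorithm is feasible, and its number of rounds is bounded.

Let $S$ be the sum of $z_k$ over settled rounds. Both raises and settlements preserve the relations

$$A=V+S+V\log_2(\bar rb),\qquad b\le\max\{1/\bar r,2T\}.$$

Consequently,

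$$A\le S+\Lambda V. \tag{8}$$

In particular, step 5 always terminates.

Let the rounds be $\mathcal T_0,\dots,\mathcal T_m$, with the last one cut off at the end of the run. Draw $t_m$ uniformly from $\mathcal T_m$ as well. Only the last two rounds are unsettled, and for these we put $z_k=V$. Write

$$\nabla_k=\nabla F(\mathbf w_k,t_k),\qquad \boldsymbol\zeta_k=\mathbf g_k-\nabla_k,\qquad Z=\sum_{k=0}^m|\mathcal T_k|z_k.$$

Neither the schedule nor the losses depend on the answers for round $k$ until it is settled. We may therefore regard those answers as drawn at settlement. Given the earlier history, $v_k$ and $\nabla_k$ are fixed. Projection is nonexpansive and $\|\nabla_k\|^2\le V$, so

$$\|\boldsymbol\zeta_k\|^2\le4V,\qquad \mathsf E\big[\|\boldsymbol\zeta_k\|^2\mid\text{history}\big]\le v_k. \tag{9}$$

In the statements of Lemmas 1–4, $A$ and $P$ denote final values. The proofs also apply to a run that is aborted or cut off early.

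**Lemma 1 (Measured Error).** $\mathsf E\int\|\nabla F(\mathbf w(t),t)\|^2dt\le4\,\mathsf EZ$.

*Proof.* The stamp $t_k$ is drawn uniformly after $\mathcal T_k$ ends. Hence the left side equals $\mathsf E\sum_k|\mathcal T_k|\|\nabla_k\|^2$.

If round $k$ is unsettled or $v_k\ge V$, then $z_k=V\ge\|\nabla_k\|^2$. Otherwise $z_k=\max\{\|\mathbf g_k\|^2,v_k\}$. Conditionally on the history, (9) then gives

$$\|\nabla_k\|^2\le2\mathsf E\|\mathbf g_k\|^2+2v_k\le4\mathsf Ez_k.\qquad\blacksquare$$

**Lemma 2 (Charges Cover Delays).** On every sample path, $Z\le4V/\bar r+60\,TP$.

*Proof.* Let $b^{(k)}$ be the allowance at the end of round $k$, before the settlement there. Let $b^{(m)}$ be its final value.

Within a round, $b$ only increases, and step 5 maintains $b\ge\min\{\pi,T\}$. Thus either $b^{(k)}\ge T$, or $\pi\le b^{(k)}$ throughout $\mathcal T_k$. Since $\int_{\mathcal T_k}dt/\pi\le1$, both cases give $|\mathcal T_k|\le b^{(k)}$. A settlement at most halves $b$, so $b^{(k+1)}\ge|\mathcal T_k|/2$.

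We have $1-2^{-u}\ge u/2$ on $[0,1]$. The settlement of round $k$ therefore lowers $b$ by

$$b^{(k+1)}\big(1-2^{-z_k/V}\big)\ge\frac{|\mathcal T_k|z_k}{4V}.$$

The unsettled rounds have total length at most $3b^{(m)}$. Hence

$$Z\le4V\big(\text{total decrease of }b+b^{(m)}\big)=4V\big(1/\bar r+\text{total increase of }b\big).$$

A raise increases $b$ by less than $\pi$. By (5), it increases $P$ by $V\pi/(15T)$. The claim follows. ∎

**Lemma 3 (Budget Estimate).** There is a random variable $W$, with $\Pr(W\ge u)\le e^{-u}$ for all $u\ge0$, such that

$$A\le27a+2\Lambda V+14VW_+.$$

*Proof.* All sums are over settled rounds. Smoothness and the inequality $2\langle\nabla_k,\mathbf g_k\rangle\ge\|\mathbf g_k\|^2-\|\boldsymbol\zeta_k\|^2$ give

$$\|\mathbf g_k\|^2\le8\beta\big[F(\mathbf w_k,t_k)-F(\mathbf w_{k+2},t_k)\big]+2\|\boldsymbol\zeta_k\|^2.$$

Sum separately over even and odd $k$. Since $F\ge0$, each sum of bracketed terms telescopes to at most $F(\mathbf 0,0)$ plus the drift during the run. By (2),

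$$S\le16a+2\sum\|\boldsymbol\zeta_k\|^2+\sum v_k. \tag{10}$$

Let $\mathcal M$ be the middle third of round $k+1$. Then $B_i\ge\frac12\int_{\mathcal M}n_i\,dt$. By Cauchy–Schwarz,

$$\frac19=\Big(\int_{\mathcal M}\frac{dt}{\pi}\Big)^2\le\int_{\mathcal M}n_i\,dt\int_{\mathcal M}\frac{dt}{\pi^2n_i}.$$

Hence $v_k\le18\int_{\mathcal M}(s/\pi^2)\,dt$. Since $A$ never decreases, (7) gives

$$\sum v_k\le0.08A. \tag{11}$$

Put $W=\sum(\|\boldsymbol\zeta_k\|^2-2v_k)/(4V)$. Any random variable $X\in[0,1]$ satisfies $\mathsf Ee^X\le e^{2\mathsf EX}$. By (9), the exponentials of the partial sums of $W$ form a supermartingale. Thus $\mathsf Ee^W\le1$, which gives the tail bound.

Combining (8), (10) and (11) gives $A\le16a+\Lambda V+8VW+0.4A$. Rearranging proves the lemma. ∎

**Lemma 4 (Total Charge).** For every positive $\mathbf x'\in\mathcal X$,

$$\|\mathbf P\|_p\le4p\,\big\|(\psi_j(A_j,\mathbf x'))_j\big\|_p .$$

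*Proof.* Let $\Phi$ be the optimal value of (4). It changes only at raises. Consider a raise of task $j$ at the current minimizer $\mathbf x$, and put $\delta=V_j/A_j\le1$.

Before the raise, write $f=H_j$ and $g=\sum_{j'\ne j}H_{j'}$. Then $f$ is log-convex and $g$ is convex. For positive $\mathbf y\in\mathcal X$ and $u\in[0,1]$, optimality of $\mathbf x$ gives

$$f(\mathbf x)+g(\mathbf x)\le f(\mathbf x)^{1-u}f(\mathbf y)^u+(1-u)g(\mathbf x)+ug(\mathbf y).$$

Differentiating at $u=0$ gives $g(\mathbf y)\ge g(\mathbf x)-f(\mathbf x)\ln\big(f(\mathbf y)/f(\mathbf x)\big)$. For $\lambda>0$, apply $v-\ln v\ge1$ with $v=\lambda f(\mathbf y)/f(\mathbf x)$ to obtain

$$\lambda f(\mathbf y)+g(\mathbf y)\ge\Phi+f(\mathbf x)\ln\lambda.$$

The raise multiplies $H_j$ by at least $\lambda=\sqrt{1+\delta}$ at every point. Since $\ln\lambda\ge\delta/3$, it increases $\Phi$ by at least $\delta f(\mathbf x)/3$. It increases $P_j^p$ by

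$$(P_j+\delta\psi_j)^p-P_j^p\le p\,\delta f(\mathbf x).$$

Let $N$ be the norm on the right side of the lemma. Summing over raises and applying Hölder's inequality,

$$\|\mathbf P\|_p^p\le3p\,\Phi_{\rm final}\le3pN\big(\|\mathbf P\|_p+N\big)^{p-1}.$$

If $v=\|\mathbf P\|_p/N$ exceeded $4p$, we would have $v\le3p(1+1/v)^{p-1}\le3pe^{1/4}<4p$, a contradiction. ∎

**Proof of Theorem 2.** Let $\mathbf x^*$ minimize (3), and put $\psi_j^*=\psi_j(a_j,\mathbf x^*)$. We have $V_j/(T\bar r)\le\psi_j^*$. Lemmas 1 and 2 therefore give

$$\mathsf{Err}_j\le16\psi_j^*+240\,\mathsf EP_j.$$

By Lemma 3 and $a_j\ge\Lambda V_j$,

$$\psi_j(A_j,\mathbf x^*)\le\max\{1,A_j/a_j\}\,\psi_j^*\le\big(29+14(W_j)_+/\Lambda\big)\psi_j^*.$$

The tail bound gives $\mathsf E(W_j)_+^p\le\Gamma(p+1)\le p^p\le\Lambda^p$. Hence $\mathsf E\,\psi_j(A_j,\mathbf x^*)^p\le(43\psi_j^*)^p$. Lemma 4 and Jensen's inequality now yield

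$$\|\mathsf{Err}\|_q\le\|\mathsf{Err}\|_p\le(16+240\cdot172\,p)\,\|\boldsymbol\psi^*\|_p.$$

Finally, either $p=q$ or $J^{1/p}\le e$. In both cases $\|\boldsymbol\psi^*\|_p\le e\Psi_q(\mathbf a)$. ∎

**Upper bound in Theorem 1.** Fix $A_j=a_j$ and $\mathbf x=\mathbf x^*$, and omit the raises. Lemma 1 and (9)–(11) still hold, so $\mathsf ES\le17a_j$. Every round has length at most $\pi_j$, so $Z\le\pi_j(S+2V_j)$. Lemma 1 gives $\mathsf{Err}_j\le1140\,\psi_j^*$ for every $j$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

### A. A Hard Block

In this construction, drift pushes the stationary point into a random new region. A static device holds a hidden sign there, which the server must learn.

Fix a pair $(i,j)$ and non-overlapping intervals $\mathcal P_1,\dots,\mathcal P_M$, called periods. Period $k$ has an amplitude $\epsilon_k=\lambda_k^2$, with $\lambda_k>0$, and a probability $\omega_k\in(0,1]$. Let $\bar\lambda=\max_k\lambda_k$ and $R=\lceil4(1+T\bar r)\rceil$.

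The variables are $\mathbf w=(\mathbf u,y)\in\mathbb R^{MR}\times\mathbb R$. For $k\le M$ and $m\le R$, let $\mathcal B_{k,m}$ be the ball of radius $3\lambda_k$ around $\mathbf c_{k,m}=5\lambda_k\mathbf e_{k,m}$, where $\mathbf e_{k,m}$ is a coordinate vector of $\mathbf u$. These balls are disjoint because $5/\sqrt2>3$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[3,\infty)$, and has $|\chi'|\le1$. Put

$$\phi(u)=5\int_u^\infty\chi(|v|/8)\,dv.$$

Then $0\le\phi\le240$ and $|\phi'|\le5$, with $\phi'=-5$ on $[-8,8]$.

Draw independent uniform signs $\theta_{k,m}$ and independent uniform indices $m_k\in\{1,\dots,R\}$. Let $\alpha_k(t)$ vanish outside $\mathcal P_k$, equal $1$ on its middle half, and interpolate linearly on its outer quarters.

Let $Q$ be the Huber function with $Q(\mathbf 0)=0$ whose gradient is the projection of $\mathbf w$ onto the ball of radius $8\bar\lambda$. Define $f=Q+Y+U$, where

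$$Y(\mathbf w)=\frac y8\sum_{k,m}\theta_{k,m}\lambda_k\,\chi\Big(\frac{\|\mathbf w-\mathbf c_{k,m}\|}{\lambda_k}\Big),\qquad U(\mathbf w,t)=\sum_k\alpha_k(t)\lambda_k^2\,\phi\Big(\frac{u_{k,m_k}}{\lambda_k}\Big).$$

On $\mathcal B_{k,m}$ we have $2\lambda_k\le\|\mathbf w\|\le8\lambda_k$, $|Y|\le3\lambda_k^2/8$ and $\|\nabla Y\|\le\lambda_k/2$. It follows that, everywhere,

$$f\ge0,\qquad\|\nabla Y\|\le\|\nabla Q\|/4,\qquad\|\nabla f\|\le14\bar\lambda.$$

By scaling and disjointness of the balls, the smoothness constants of $Q$, $Y$ and $U$ sum to at most a universal constant $\ell\ge1$.

**Lemma 5.** On the middle half of $\mathcal P_k$, if $y\theta_{k,m_k}\ge0$, then $\|\nabla f\|^2\ge\epsilon_k/64$.

*Proof.* If $\|\mathbf w\|\ge8\lambda_k$, then $\|\nabla f\|\ge\frac34\|\nabla Q\|-5\lambda_k\ge\lambda_k$.

Otherwise $\nabla f=\mathbf w-\mathbf c+\nabla Y$, where $\mathbf c=\mathbf c_{k,m_k}$ and $\|\nabla Y\|\le2\lambda_k$. There are three cases.

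- If $\|\mathbf w-\mathbf c\|>3\lambda_k$, the gradient has norm at least $\lambda_k$.
- If $\lambda_k<\|\mathbf w-\mathbf c\|\le3\lambda_k$, then $\|\nabla Y\|\le\lambda_k/2$, so the gradient has norm at least $\lambda_k/2$.
- If $\|\mathbf w-\mathbf c\|\le\lambda_k$, then $|\partial_yf|=|y+\theta_{k,m_k}\lambda_k/8|\ge\lambda_k/8$. ∎

A *block* is the rescaled function $(\ell/\beta_j)f(\beta_j\mathbf w/\ell,t)$. The rescaling preserves gradient values and makes the block $\beta_j$-smooth. The block vanishes at $(\mathbf 0,0)$. During period $k$, its value at $\mathbf 0$ is at most $240\ell\epsilon_k/\beta_j$, and it changes in time at rate at most

$$\frac{960\,\ell\,\epsilon_k}{\beta_j|\mathcal P_k|}. \tag{12}$$

Device $i$ holds the static part $Q+Y$. The moving part $U$ may be divided among the devices of $\mathcal I_j$ in any proportions.

Gradients are returned exactly, with one exception. On $\mathcal B_{k,m}$, the term $\nabla Y$ is multiplied by $\iota/\omega_k$, where $\iota$ is a fresh Bernoulli$(\omega_k)$ variable. This oracle is unbiased and has variance at most $\epsilon_k(1/\omega_k-1)$.

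Each task's loss will be a sum of independent blocks in separate variables. It is then $\beta_j$-smooth, and the squared gradient norms of its blocks add.

**Lemma 6.** For any algorithm, the expected integral over $\mathcal P_k$ of the block's squared gradient norm at the server's model is at least

$$\frac{\epsilon_k|\mathcal P_k|}{256}\Big(\frac34-N_k\Big).$$

Here $N_k$ may be either $\mathsf E\int_{\mathcal P_k}r_{i,j}\,dt$ or $\omega_k\mathsf E\int_{\mathcal P_k}n_{i,j}\,dt$.

*Proof.* Write $\theta=\theta_{k,m_k}$ and $\mathcal B=\mathcal B_{k,m_k}$. Nothing up to the start of $\mathcal P_k$ depends on $m_k$. At that time, at most $1+T\bar r$ calls of the pair are finished or in progress. The probability that one of them lies in $\mathcal B$ is at most $1/4$.

Let $\mathcal E$ be the union of this event and a second event, which depends on the choice of $N_k$:

- For the first choice, an upload of the pair begins and ends in $\mathcal P_k$.
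- For the second choice, a call of the pair in $\mathcal B$ begins and ends in $\mathcal P_k$ and has $\iota=1$.

Counting operations gives $\Pr(\mathcal E)\le1/4+N_k$.

Now flip $\theta$ and keep all other randomness fixed. The flip affects the oracle only on calls of this pair in $\mathcal B$ with $\iota=1$. Outside $\mathcal E$, no upload that could depend on such an answer arrives by the end of $\mathcal P_k$. By induction over operations, the server behaves identically until then, and $\mathcal E$ also fails in the flipped run.

The flip preserves probability. Hence, for each $t\in\mathcal P_k$,

$$\Pr\big(y(t)\theta\ge0\big)\ge\tfrac12\big(1-\Pr(\mathcal E)\big).$$

Apply Lemma 5 on the middle half of the period. ∎

### B. Choosing the Blocks

Let $\mathbf x^*$ be the minimizer from Definition 3, and use stars for values at $\mathbf x^*$. We apply the subgradient optimality condition to (3).

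The norm supplies a vector $\boldsymbol\gamma\ge0$, of dual norm at most one, with $\sum_j\gamma_j\psi_j^*=\Psi_q$. The subgradient of $\psi_j$ splits $\psi_j^*$ into pieces $\psi_\nu$, each attached to one coordinate $x_\nu$:

- *Type I.* Here $x_\nu$ is a link or compute rate of task $j$, and $\psi_\nu=\mu_\nu a_j/(Tx_\nu^*)$. The $\mu_\nu$ are convex weights on the coordinates attaining $\rho_j^*$.
- *Type II.* Here $x_\nu=n_{i,j}$, and $\psi_\nu=\mu_\nu\sqrt{a_js_j^*/T}$ with $\mu_\nu=\sigma_{i,j}^2/(n_{i,j}^*s_j^*)$.

We omit zero pieces, including all of type II when $s_j^*=0$. A piece contributes $-\psi_\nu/x_\nu^*$ to the subgradient if it has type I, and half of that if it has type II. Optimality therefore implies

$$\sum_j\gamma_j\sum_{\nu\text{ of task }j}\psi_\nu\frac{x_\nu}{x_\nu^*}\le2\Psi_q\qquad\text{for all }\mathbf x\in\mathcal X. \tag{13}$$

Put $\kappa=1/(8640\ell)$. For each piece, create a block on its pair with amplitude $\epsilon_\nu=\kappa\psi_\nu$. Use $\omega_\nu=1$ for type I and $\omega_\nu=\epsilon_\nu/(\epsilon_\nu+\sigma_{i,j}^2)$ for type II. Divide $[0,T]$ into $M_\nu=\lceil4\omega_\nu Tx_\nu^*\rceil$ equal periods.

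We check that these instances belong to the class. Each pair has at most one noisy block, whose variance is at most $\sigma_{i,j}^2$. Also $\|\nabla F_j\|^2\le196\kappa\psi_j^*\le V_j$.

Substitution gives $\epsilon_\nu\omega_\nu Tx_\nu^*\le\kappa\mu_\nu a_j$ for both types. For type II, this uses $\omega_\nu\le\epsilon_\nu/\sigma_{i,j}^2$. Since $\psi_j^*\le V_j\le a_j$,

$$\sum_{\nu\text{ of task }j}\epsilon_\nu M_\nu\le\kappa(\psi_j^*+8a_j)\le9\kappa a_j.$$

By (12), $F_j$ changes at rate at most $a_j/(\beta_jT)$. Dividing the moving parts in proportion to the $\Delta_{i,j}$ gives the prescribed local rates.

Now take any algorithm, and let $\bar{\mathbf x}=T^{-1}\mathsf E\int_0^T\mathbf x(t)\,dt$. By convexity, $\bar{\mathbf x}\in\mathcal X$. Averaging over the random instance, Lemma 6 and (13) give

$$\sum_j\gamma_j\mathsf{Err}_j\ge\frac{\kappa}{256}\sum_j\gamma_j\sum_\nu\psi_\nu\Big(\frac34-\frac{\bar x_\nu}{4x_\nu^*}\Big)\ge\frac{\kappa\Psi_q}{1024}.$$

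Some fixed instance attains this bound. Hölder's inequality completes the proof. ∎

Replacing $\ell$ by $\ell\max_j|\mathcal I_j|$ proves the claim about smooth local losses in Section V-D.

## Appendix C: Proof of Theorem 3

### A. Randomized Algorithms

For $J<4$, the claim follows from Theorem 1. Otherwise let $K=\lfloor\min\{q,\log_4J\}\rfloor$, so that $K\ge p/6$.

*The network.* Label $4^K$ of the tasks by binary strings of length $2K$. For $0\le k<K$, a *level-$k$ group* is a maximal set of strings that agree outside positions $2k+1,\dots,K+k$. It has $G_k=2^{K-k}$ members.

Each group has one device, which holds exactly its tasks and satisfies $\sum_jr_{i,j}\le1$ and $n_{i,j}\le1$. Each remaining task has zero loss, budget $\Lambda$, and a private device with rates at most one. Set all $\sigma_{i,j}=0$ and $\beta_j=V_j=1$. Let $T$ be a large multiple of $K2^K$.

*The losses.* Divide $[0,T]$ into equal phases $0,\dots,K-1$, and draw a uniform string $j^\circ$. A labeled task is *live* in phase $k$ if its first $2k$ bits agree with those of $j^\circ$. Let $k(j)$ be the last phase in which task $j$ is live.

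Each labeled task has $K$ blocks, with amplitude $\epsilon$ and $\omega=1$. Block $k$ is held by its level-$k$ device and divides phase $k$ into $M_k=4T/(KG_k)$ equal periods. Its moving part is removed if the task is not live in that phase.

Put $\eta=7680\ell\epsilon/K$. Choose $\epsilon$ so small that $196K\epsilon\le1$ and $13\eta\le1$. Summing (12) over phases shows that the instance lies in $\mathcal F(\mathbf a)$, with $a_j=\eta T/G_{k(j)}$ for the labeled tasks.

*The informed allocation.* Give every coordinate of a labeled task $j$ the rate $1/(3G_{k(j)})$. To check feasibility, consider a level-$k$ group. Its members share their first $2k$ bits, so either all or none are live in phase $k$.

If none are, then $\sum_j1/G_{k(j)}\le1/2$ over the group. If all are, then at most $G_k4^{-l}+1$ of them are live in phase $k+l$. In that case,

$$\sum_j\frac1{G_{k(j)}}\le\sum_{l=0}^{K-k-1}\big(G_k4^{-l}+1\big)\frac{2^l}{G_k}\le3.$$

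So the allocation is feasible, and each labeled task has $\psi_j=3\eta$. Since $K\le q$, for large $T$ we get

$$\Psi_q(\mathbf a)\le3\eta\,4^{K/q}+\frac{J\Lambda}{T}\le13\eta\le1.$$

For large $T$ we also have $a_j\ge\Lambda$. Thus $\mathbf a$ is regular for every $j^\circ$.

*The uninformed error.* Through phase $k$, the run depends on $j^\circ$ only through its first $2k$ bits. Given those bits and the run so far, $j^\circ$ is uniform among the live tasks, which form a union of level-$k$ groups.

The expected link rate of $j^\circ$ on its level-$k$ device during this phase is therefore at most $1/G_k$. Each period has length $G_k/4$, so the link quantity in Lemma 6 averages at most $1/4$. Summing over all periods and phases gives

$$\mathsf E\,\mathsf{Err}_{j^\circ}\ge\epsilon/512.$$

Some instance therefore has $\|\mathsf{Err}\|_q\ge\epsilon/512\ge cK\,\Psi_q(\mathbf a)$. ∎

### B. Deterministic Algorithms

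Take one noiseless device with $\sum_jn_j\le1$ and $r_j\le1$. Use scalar models with $\beta_j=V_j=1$.

Run the algorithm with all losses equal to zero. Some task $j$ completes at most $T/J$ calls. Choose a continuous $\alpha:[0,T]\to[0,1]$ that vanishes at time $0$ and at the time stamps of these calls. We can make it equal $1$ for at least half the time, with total increase at most $T/J+1$. With $\epsilon=1/8$, replace the loss of this task by

$$F_j(w,t)=\alpha(t)\,\epsilon\big(1+\sin(w/\sqrt\epsilon+\varphi)\big).$$

Every completed call still returns zero, so the run is unchanged. The errors for $\varphi=0$ and $\varphi=\pi/2$ sum to at least $\epsilon/2$. One of these choices gives $\mathsf{Err}_j\ge1/32$.

For $T\ge J$, we may take $a_j=T/(2J)$ and all other budgets equal to $\Lambda$. For large $T$,

$$\Psi_1(\mathbf a)=\frac1T\Big(\sum_{j'}\sqrt{a_{j'}}\Big)^2\le\frac1J,$$

and $\mathbf a$ is regular. ∎

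## Appendix D: Proof of Theorem 4

### A. Upper Bound

The function $\mathcal C$ is nonnegative and nondecreasing. It is also concave and homogeneous of degree one in $(\mathbf a,\tau)$, and hence superadditive in $(\mathbf a,\tau)$. The function $\Omega$ is concave and nonnegative, and hence subadditive. Averaging two optimal allocations gives

$$\mathcal C(\mathbf a+\mathbf a',\tau)\le2\,\mathcal C(\mathbf a,\tau)+2\,\mathcal C(\mathbf a',\tau). \tag{14}$$

*Number of runs.* A run at a positive level is preceded at some point by a completed run with half its horizon. So every horizon is at most $2T$, and (8) holds with the same $\Lambda$.

Before the first settlement of a run, $\mathbf A\le\Lambda\mathbf V$, so the run cannot abort. By (7), no settlement occurs within time $1/\bar r$ of its start. Level zero therefore never aborts, and there are at most $N=1+T\bar r$ runs.

*Cost of one run.* A raise at most doubles $\mathbf A$, so every run ends with $\mathcal C(\mathbf A,\tau)\le400\,\Omega(\tau)$. Lemmas 2 and 4 give, on every sample path,

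$$\sum_jZ_j\le244\,\mathcal C(\mathbf A,\tau)\le C\,\Omega(\tau).$$

By Lemma 1, it suffices to prove $\mathsf E\sum_{\rm runs}\Omega(\tau)\le CT\Psi'$. Note that

$$\Omega(2T)\le2\sum_l\Omega(|\mathcal W_l|)\le2T\Psi'. \tag{15}$$

*An abort certifies drift.* Let $\mathcal G$ be the event that the variable $W$ in Lemma 3 is at most $2\Lambda$ for every task and run. It fails with probability at most $JNe^{-2\Lambda}\le1/N$. Its complement therefore contributes at most $\Omega(2T)$ to the expectation.

Work on $\mathcal G$. For a given run, let $d_j$ be $\beta_j$ times the drift of task $j$ during that run. The pathwise bound of Lemma 3, with $a=V_j+d_j$, gives $\mathbf A\le57\Lambda\mathbf V+27\mathbf d$. If the run aborts, then (14) gives

$$200\,\Omega(\tau)<114\,\Omega(\tau)+54\,\mathcal C(\mathbf d,\tau).$$

Every aborted run therefore satisfies

$$\Omega(\tau)\le\mathcal C(\mathbf d,\tau). \tag{16}$$

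*Summing over runs.* Match each aborted run at level $h+1$ with the most recent completed run at level $h$. Up-steps and down-steps between two levels alternate, so this matching is one-to-one. An aborted run contributes at most twice as much as its partner. The last run is covered by (15).

It remains to sum over completed runs. These occupy non-overlapping intervals whose lengths equal their horizons. There are three kinds.

1. *Runs not contained in a single $\mathcal W_l$.* Each $\mathcal W_l$ overlaps at most two of them. By subadditivity of $\Omega$, they contribute at most $2\sum_l\Omega(|\mathcal W_l|)$.

2. *Runs in $\mathcal W_l$ with a partner also in $\mathcal W_l$.* By (16), a run of length $\tau$ contributes at most $\mathcal C(\mathbf d,2\tau)$, where $\mathbf d$ belongs to its partner. The partners do not overlap. By superadditivity, the total is at most $\mathcal C(\mathbf a^l,2|\mathcal W_l|)$.

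3. *The remaining runs in $\mathcal W_l$.* Between two completed runs at the same level lies the partner of the first. So these runs have distinct levels, and there are at most $\Lambda$ of them. By superadditivity, they contribute at most $\mathcal C(\Lambda^2\mathbf V,|\mathcal W_l|)$.

For each $l$, all three contributions are at most a constant times $\mathcal C(\mathbf a^l,|\mathcal W_l|)$. This proves (a). ∎

### B. Lower Bound

Apply the construction of Appendix B-B within each $\mathcal W_l$, using $q=1$, budget $\mathbf a^l$ and horizon $|\mathcal W_l|$. Pieces with the same coordinate and type share one block across intervals. This is allowed because a block's amplitude and probability may vary by period. Its moving part vanishes at the ends of each period, so its division among devices may vary as well.

Each pair still has at most one noisy block, and task $j$ has at most $3|\mathcal I_j|$ blocks. By hypothesis, every amplitude is at most $\kappa V_j/|\mathcal I_j|$. Hence

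$$\|\nabla F_j\|^2\le588\kappa V_j\le V_j,\qquad \beta_jF_j(\mathbf 0,t)\le720\ell\kappa V_j\le V_j.$$

The drift bounds hold in each interval as before. The expected average allocation over $\mathcal W_l$ lies in $\mathcal X$. Lemma 6 and (13) therefore show that the expected total error accumulated in $\mathcal W_l$ is at least $\kappa\,\mathcal C(\mathbf a^l,|\mathcal W_l|)/1024$. Summing over $l$ and dividing by $T$ proves (b). ∎
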